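# Gaussian Fluctuations of Given-Data Optimal Transport Sensitivity Estimators under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity measures based on optimal transport are estimated from one i.i.d. sample by partitioning the range of an input and solving a transport problem in each cell. These estimators are known to be consistent. We show that the estimator built on $W_p^p$, $p\ge1$, centered at its mean and scaled by $\sqrt N$, is asymptotically Gaussian for every input-output law whose output has a finite moment of order $2p$. The partitions are deterministic, with vanishing cell probabilities and diverging expected cell counts. The output may lie in any Polish space, the Kantorovich potentials need not be unique, and the result holds jointly over finitely many inputs. The dual variables give a conservative covariance estimate, which also detects when the limit is degenerate. For unique potentials and shrinking cells, the limit is explicit and the estimate is consistent. The results extend to $W_p$ itself under conditions on separation and cell size, and can fail without separation. For Gaussian models with a scalar input and at most two outputs, we obtain confidence intervals for the $W_2^2$ measure.

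## 1 Introduction

An analyst who ranks the inputs of a simulator needs to know how much of the gap between two estimated sensitivity measures is sampling noise. Borgonovo et al. [n.d.] quantify the importance of an input by the expected Wasserstein distance between the marginal and conditional laws of the output. Their main statistical result, Proposition 15, states that a partition-based, or given-data, estimator is consistent. Later work provides rates of convergence and a central limit theorem when input and output are independent. To our knowledge, no limit law is available under general dependence, which is the case that matters for ranking.

There is reason to doubt that such a law is always Gaussian. A transport cost is a maximum of linear functionals, and it has a kink wherever the Kantorovich potentials are not unique. This is common for discrete outputs, for outputs with separated regimes, and for $p=1$. At a kink, a single empirical cost can have a non-Gaussian limit. Averaging over cells does not evidently help, because every cell is compared with the same empirical marginal.

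We prove that the kinks disappear. If cell probabilities vanish and expected cell counts diverge, the $W_p^p$ estimator has Gaussian, possibly degenerate, fluctuations about its mean under a $2p$-th moment condition alone. The reason is that a cell with $k$ observations carries noise of order $k^{-1/2}$. This noise selects one potential among the many optimal ones, and the noise of order $N^{-1/2}$ in the marginal is too weak to change the selection.

Section 2 reviews earlier work and fixes the setting. Section 3 states the limit theorems. Section 4 uses analytical test cases to examine their hypotheses and the bias. Section 5 concludes, and Appendix A contains the proofs.

## 2 Related Literature and Setting

### 2.1 Limit Theorems for Optimal Transport

del Barrio and Loubes [2019] and del Barrio et al. [2021] prove Gaussian limits for a mean-centered empirical transport cost on $\mathbb R^d$, under assumptions that make the potentials unique. Without uniqueness, Sommerfeld and Munk [2018] and Hundrieser et al. [2022] obtain suprema of Gaussian processes. Manole et al. [2024] and Kono [2026] center at the population value under regularity conditions. Lin et al. [2026] do so for a conditional transport problem with smooth densities.

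We take from del Barrio and Loubes [2019] the idea of linearizing a transport cost through the inequality of Efron and Stein [1981]. Our replacement for uniqueness, Lemma 10, adapts two ideas from other areas. One is that convexity under a small perturbation forces a derivative to concentrate [Ghirlanda and Guerra, 1998]. The other is to perturb $k$ variables by $k^{-1/2}$ each, which barely changes their joint law [Chatterjee, 2019].

### 2.2 Given-Data Estimation

Consistency of given-data estimators is established in Borgonovo et al. [n.d., 2025a]. Wiesel [2022] obtains rates for the closely related Wasserstein correlation under compact support and Lipschitz conditional laws; see also Catalano and Lavenant [2025] and Ansari and Wiesel [2026]. The closest work is Borgonovo et al. [2025b], which gives a central limit theorem under independence and a rate of convergence under dependence. For Chatterjee's rank correlation, the step from independence to general dependence is due to Lin and Han [2022].

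Let $X$ be a random vector and let $Y$ take values in a complete separable metric space $(\mathcal Y,\mathsf d)$. Fix $p\ge1$ and $y_0\in\mathcal Y$, put $c=\mathsf d^p$, and assume throughout that
$$\mathbb E\,\mathsf d(Y,y_0)^{2p}<\infty. \tag{1}$$
We write $\beta(\phi)=\int\phi\,d\beta$. When a single group of inputs is under study, $X$ denotes that group. Let $\nu$ be the law of $Y$ and $\nu_x$ its law given $X=x$. Set
$$K(x)=W_p^p(\nu,\nu_x),\qquad \xi=\mathbb E\,h(K(X)).$$
We call $h:[0,\infty)\to\mathbb R$ *admissible* if $h'$ is nonnegative, bounded and Lipschitz. The choice $h(t)=t$ gives the measures $\xi^{W_p^p}$ of Borgonovo et al. [n.d.], including $\xi^{W_1}$. Their $\xi^{W_p}$ corresponds to $h(t)=t^{1/p}$, treated in Section 3.3.

Let $Z_i=(X_i,Y_i)$, $i\le N$, be i.i.d. copies of $(X,Y)$. For each $N$, take a deterministic Borel partition of the range of $X$ into $M$ cells with probabilities $w_m>0$. Let $\rho_m$ be the law of $Y$ given cell $m$. Denote by $m(i)$ the cell of $X_i$, and put
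$$\mathsf m=m(1),\qquad I_m=\{i:m(i)=m\},\qquad N_m=|I_m|,\qquad \hat w_m=N_m/N.$$
Let $\hat\nu$ and $\hat\rho_m$ be the empirical laws of all outputs and of the outputs indexed by $I_m$. The given-data estimator with empirical weights is the following sum over nonempty cells:
$$\hat\xi_N=\sum_m\hat w_m\,h(K_m),\qquad K_m=W_p^p(\hat\nu,\hat\rho_m). \tag{2}$$

**Definition 1.** *We consider three conditions as $N\to\infty$:*

- *(P1) $\max_m w_m\to0$;*
- *(P2) $Nw_{\mathsf m}\to\infty$ in probability;*
- *(P3) the diameter of cell $\mathsf m$ tends to zero in probability.*

Condition (P2) holds if $M/N\to0$, because $\mathbb E[1/w_{\mathsf m}]=M$. The proper refining strategies of Borgonovo et al. [n.d., Definition 14] therefore satisfy (P2) and (P3), and also (P1) when $X$ has no atoms.

## 3 Fluctuations of Given-Data Estimators

We first treat general laws, then laws with unique potentials, and finally the $p$-th root of the cost.

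### 3.1 Asymptotic Normality

Put $c_{ij}=c(Y_i,Y_j)$. The linear program for $K_m$ has an optimal plan $(s^m_{ij})_{i\le N,\,j\in I_m}$, with row sums $1/N$ and column sums $1/N_m$. It also has dual variables satisfying
$$f^m_i+g^m_j+K_m\le c_{ij},\qquad \sum_{i\le N}f_i^m=\sum_{j\in I_m}g_j^m=0, \tag{3}$$
with equality in the first relation when $s^m_{ij}>0$. We take the solutions of least Euclidean norm, a measurable choice that commutes with relabelling. Define
$$\hat\psi_i=h(K_{m(i)})+h'(K_{m(i)})\,g_i^{m(i)}+q_i,\qquad q_i=\sum_m\hat w_m h'(K_m)f_i^m. \tag{4}$$
The average of the $\hat\psi_i$ is $\hat\xi_N$.

Now fix $r$ groups of inputs, possibly overlapping, each with its own partitions. Regard $\hat\xi_N$ and $\hat\psi_i$ as vectors in $\mathbb R^r$, computed from the same sample, and set
$$\Sigma_N=N\operatorname{Cov}(\hat\xi_N),\qquad \hat\Sigma_N=\frac1N\sum_i(\hat\psi_i-\hat\xi_N)(\hat\psi_i-\hat\xi_N)^T.$$

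**Theorem 2.** *Assume (1), let $h$ be admissible, and let the partitions of each group satisfy (P1) and (P2). Then:*

1. *The sequence $\Sigma_N$ is bounded, and*
$$W_2\Big(\operatorname{Law}\big(\sqrt N(\hat\xi_N-\mathbb E\hat\xi_N)\big),\ \mathcal N(0,\Sigma_N)\Big)\to0.$$
2. *There is a bounded deterministic sequence $\Sigma_N^+\succeq\Sigma_N$ with $\hat\Sigma_N-\Sigma_N^+\to0$ in probability.*
3. *For every $\theta\in\mathbb R^r$ and along every subsequence, $\theta^T\Sigma_N\theta\to0$ if and only if $\theta^T\Sigma_N^+\theta\to0$.*

Nothing is assumed about the map $x\mapsto\nu_x$ or the dimension of $\mathcal Y$. By item 3, the Gaussian approximation of a contrast is nondegenerate exactly when its estimated variance stays away from zero. In that case, normal intervals based on $\hat\Sigma_N$ cover $\theta^T\mathbb E\hat\xi_N$ with at least the nominal asymptotic probability.

For $h(t)=t$ and $M,N\ge2$, condition (1) is necessary for $\hat\xi_N$ to be square integrable. Indeed, take $R$ large. Given $Z_1$, with probability bounded below, all other observations fall in a single cell different from $\mathsf m$ and have outputs within distance $R$ of $y_0$. On this event, $\hat\xi_N\ge(\mathsf d(Y_1,y_0)-R)_+^p/(2N)$.

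### 3.2 The Case of Unique Potentials

Consider the following condition.

**(U)** For almost every $x$ there is, up to null sets, only one pair of mean-zero functions $f(x,\cdot)\in L^1(\nu)$ and $g(x,\cdot)\in L^1(\nu_x)$ such that $f(x,y)+g(x,z)+K(x)\le c(y,z)$ on a product of sets of full measure.

For Euclidean outputs and $p>1$, (U) holds whenever $\nu$ has a density that is positive on a connected open set and zero elsewhere [del Barrio et al., 2021, Corollary 2.7]. This restricts only the marginal law of $Y$. Under (U), define
$$\psi(x,y)=h(K(x))+h'(K(x))\,g(x,y)+\mathbb E\big[h'(K(X))f(X,y)\big]. \tag{5}$$

**Theorem 3.** *Assume (1), let $h$ be admissible, and let (P2), (P3) and (U) hold for each group. Then $\mathbb E\hat\xi_N\to\xi$, $\psi(Z_1)\in L^2$, and*
$$\sqrt N(\hat\xi_N-\mathbb E\hat\xi_N)=\frac1{\sqrt N}\sum_{i}(\psi(Z_i)-\xi)+o_{L^2}(1).$$
*Moreover, $\Sigma_N\to\operatorname{Cov}\psi(Z_1)$, and $\hat\Sigma_N$ has the same limit in probability.*

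Since (P1) is not required, Theorem 3 also covers discrete inputs.

### 3.3 The Wasserstein Distance as Inner Statistic

For $p>1$, the function $t^{1/p}$ is singular at zero. We call the cells *separated* if there is $\delta>0$ such that, for all large $N$ and every $m$, some 1-Lipschitz $\phi:\mathcal Y\to[0,1]$ satisfies $|\rho_m(\phi)-\nu(\phi)|\ge\delta$.

**Corollary 4.** *Suppose that, for each group, the cells are separated and $\min_mNw_m/\log N\to\infty$. Then Theorems 2 and 3, under their remaining hypotheses, hold for $h(t)=t^{1/p}$, $p>1$, with the convention $h'(0)=0$ in (4).*

## 4 Analytical Test Cases

### 4.1 Binary Output

**Proposition 5.** *Let $Y\in\{0,1\}$, let $X$ be uniform on $[0,1]$, and use $M=M(N)$ equal intervals, with $2\le M\le N$.*

1. *Let $h(t)=t$ and let $Y$ be a fair coin independent of $X$. Item 1 of Theorem 2 holds if and only if $M\to\infty$ and $N/M\to\infty$. In that case $\Sigma_N\to(1-2/\pi)/4$, while $\hat\Sigma_N\to1/4$ in probability.*
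2. *Let $h(t)=t^{1/p}$ with $p>1$, and let $\mathbb P[Y=1\mid X]=X$. There are nested partitions with $M\to\infty$ and $N/(M\log N)\to\infty$ for which the standardized estimator has a non-Gaussian limit.*

Thus, among these equiprobable partitions, (P1) and (P2) are necessary and sufficient for normality under all laws satisfying (1). The inequality in item 2 of Theorem 2 can be strict in the limit, and separation cannot be dropped from Corollary 4.

### 4.2 Normal Output

Centering at $\xi$ requires control of the bias. The next bound uses the stability argument of Manole et al. [2024].

**Proposition 6.** *Let $p=2$, $h(t)=t$ and $\mathcal Y=\mathbb R^{n_Y}$. Suppose $\nu_x=(\nabla\varphi_x)_\sharp\nu$ for a measurable family of $C^2$ functions with $\Lambda^{-1}I\preceq\nabla^2\varphi_x\preceq\Lambda I$ on $\mathbb R^{n_Y}$. Then*
$$|\mathbb E\hat\xi_N-\xi|\le C\Big(N^{-1}+\mathbb EW_2^2(\hat\nu,\nu)+\mathbb EW_2^2(\hat\rho_{\mathsf m},\rho_{\mathsf m})+\mathbb EW_2^2(\rho_{\mathsf m},\nu_{X_1})\Big).$$

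**Corollary 7.** *Let $p=2$ and $h(t)=t$. Let $(X,Y)$ be a nondegenerate Gaussian vector, with $X$ scalar and standardized, $n_Y\le2$, and $Y$ not independent of $X$. Use $\lceil N^{1/3}\rceil$ equal subintervals of $[-\log N,\log N]$ and the two remaining half-lines. Then*
$$\sqrt N\,(\hat\xi_N-\xi)/\hat\Sigma_N^{1/2}\Rightarrow\mathcal N(0,1).$$

This gives asymptotically exact confidence intervals for $\xi^{W_2^2}$ in the linear models of Examples 9 and 13 of Borgonovo et al. [n.d.].

## 5 Conclusions

For an input without atoms, the partition strategies that make the given-data $W_p^p$ estimator consistent also make its fluctuations Gaussian, under a moment condition that cannot be weakened. The dual variables of the transport problems supply the error bars.

The general theorems center at the mean and concern deterministic partitions. They do not identify a finer limit when the variance vanishes at the $\sqrt N$ scale. Rank-based partitions, and consistent variance estimation without unique potentials, are left for further research.

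## A Proofs

### A.1 Preliminaries

Put $b=1+c(\cdot,y_0)$, so that $\nu(b^2)<\infty$ and $c(y,z)\le2^p(b(y)+b(z))$. For each $\varepsilon\in(0,1]$, the triangle inequality gives a constant $C_\varepsilon$ with
$$c(y',z')\le(1+\varepsilon)c(y,z)+C_\varepsilon c(y,y')+C_\varepsilon c(z,z'). \tag{6}$$
Constants denoted by $C$ do not depend on $N$ or $\varepsilon$.

Fix a countable base of $\mathcal Y$ consisting of balls with $\nu$-null boundary. A *grid* is the finite partition generated by an initial segment of this base, and its elements are *blocks*. For $y$ in a block $B$, put
$$\tau(y)=\min\{(\operatorname{diam}B)^p,\,2^pb(y)\}.$$
Points of the same block satisfy $c(y,y')\le\tau(y)+\tau(y')$.

Call a family of probability measures $\beta$ *controlled* if it is tight and $\beta(b^2)$ is bounded. As the grid is refined, $\tau\to0$ uniformly on compact sets. Hence $\beta(\tau)\to0$ uniformly on controlled families.

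A maximal coupling of block labels and the Cauchy–Schwarz inequality give
$$W_p^p(\beta,\beta')\le\beta(\tau)+\beta'(\tau)+C\big(\beta(b^2)+\beta'(b^2)\big)^{1/2}\Big(\sum_B|\beta(B)-\beta'(B)|\Big)^{1/2}.$$
This yields the following fact.

**(F)** If random probability measures $\beta_N,\beta_N'$ have controlled mean measures and $\beta_N(B)-\beta_N'(B)\to0$ in probability for every block $B$, then $\mathbb EW_p^p(\beta_N,\beta_N')\to0$.

A *configuration* $\omega$ consists of outputs $Y_1,\dots,Y_N$ and a nonempty index set $I$ of size $k$, representing one cell. It determines $\hat\nu,\hat\rho,K,s,f,g$ as in (3). Set $g_j=s_{ij}=0$ for $j\notin I$, and define
$$\kappa_i=\sum_j(s_{ij}+s_{ji})c_{ij},\qquad f[B]=\frac1N\sum_if_i1_B(Y_i),\qquad g[B]=\frac1k\sum_jg_j1_B(Y_j).$$
If $B$ is the block of $Y_i$, write $\bar f_i=f[B]/\hat\nu(B)$ and, for $i\in I$, $\bar g_i=g[B]/\hat\rho(B)$. Define $q[B]$ and $\bar q_i$ in the same way as for $f$.

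We extend the dual variables to $\mathcal Y$ by
$$F(y)=\max_{i\le N}\{f_i-C_\varepsilon c(y,Y_i)\},\qquad G(y)=\max_{j\in I}\{g_j-C_\varepsilon c(y,Y_j)\}.$$
For any probability measure $\beta$ with $\beta(b)<\infty$ and any probability vector $(a_j)_{j\in I}$, integration against an optimal coupling gives
$$\beta(F)\ge-C_\varepsilon W_p^p(\beta,\hat\nu),\qquad \beta(G)\ge\sum_ja_jg_j-C_\varepsilon W_p^p\Big(\beta,\sum_ja_j\delta_{Y_j}\Big). \tag{7}$$
In particular, $F(y)\ge-CC_\varepsilon(b(y)+\hat\nu(b))$ and $G(y)\ge-CC_\varepsilon(b(y)+\hat\rho(b))$.

**Lemma 8.** *(a) If $s_{ij}>0$, then*
$$K+c_{ij}+|f_i|+|g_j|\le C\big(b(Y_i)+b(Y_j)+\hat\nu(b)+\hat\rho(b)\big).$$

*(b) For every grid,*
$$\frac1N\sum_i|f_i-\bar f_i|\le2\varepsilon K+4C_\varepsilon\hat\nu(\tau),\qquad \frac1k\sum_{j\in I}|g_j-\bar g_j|\le2\varepsilon K+4C_\varepsilon\hat\rho(\tau).$$

*(c) If $\omega'$ has the same outputs and memberships as $\omega$ outside an index set $R$, then*
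$$K-K'\le\sum_{i\in R}\left[\frac{f_i-F(Y_i')}{N}+\frac{g_i-1\{i\in I'\}G(Y_i')}{k'}+\varepsilon\kappa_i'\right].$$

*Proof.* (a) The product plan bounds $K$. Averaging (3) over $j$ bounds $f_i$ from above, and averaging over $i$ does the same for $g_j$. Equality in (3) then gives the lower bounds.

(b) Draw $(i,j)$ from $s$, and draw $i'$ uniformly among the indices whose outputs share the block of $Y_i$. By (3) and (6),
$$f_{i'}-f_i\le c_{i'j}-c_{ij}\le\varepsilon c_{ij}+C_\varepsilon c_{ii'}.$$
The left side has mean zero, so its mean absolute value is at most twice the mean of the right side. Jensen's inequality gives the first bound. The second is proved in the same way.

(c) Let $f_i^*=f_i$ outside $R$ and $f_i^*=F(Y_i')$ on $R$. Define $g_j^*$, $j\in I'$, likewise. If $i,j\notin R$, then $f_i^*+g_j^*+K\le c_{ij}'$. Otherwise, (3) and (6) give
$$f_i^*+g_j^*+K\le F(Y_i')+G(Y_j')+K\le(1+\varepsilon)c_{ij}'.$$
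Sum against $s'$ and use $\sum f_i=\sum g_j=0$. ∎

### A.2 The Effect of One Observation

Write $T=\hat\xi_N$. Let $\mathbb E_i$ denote integration over $Z_i$ alone, and put $V_i=N(T-\mathbb E_iT)$. The Efron–Stein inequality states that $\operatorname{Var}Q\le\sum_i\mathbb E(Q-\mathbb E_iQ)^2$ for any square-integrable function $Q$ of independent variables. Call a sequence of random variables *tame* if its squares are uniformly integrable.

**Lemma 9.** *Under (P2), $\hat\psi_1$ and $V_1$ are tame, $N\operatorname{Var}T=O(1)$, and*
$$V_1=\hat\psi_1-\mathbb ET+o_{L^2}(1).$$

*Proof.* **Step 1: integrability.** Let $A$ be a doubly stochastic matrix that depends on the sample and commutes with relabelling. Exchangeability and Jensen's inequality give
$$\mathbb E\,\Theta\Big(\sum_jA_{1j}b(Y_j)\Big)\le\mathbb E\,\Theta(b(Y))$$
for convex $\Theta$. Taking $\Theta(v)=(v^2-L)_+$ with $L$ large shows that $\sum_jA_{1j}b(Y_j)$ is tame.

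This applies to the matrix with entries $N_{m(j)}s_{ij}^{m(j)}$, to the global and within-cell averaging matrices, and to their transposes and products. By Lemma 8(a), the variables
$$K_{\mathsf m},\qquad g_1^{\mathsf m},\qquad\sum_m\hat w_m|f_1^m|,\qquad\Gamma=\sum_mN_m\kappa_1^m$$
are tame. Hence so is $\hat\psi_1$.

Replace $Z_1$ by an independent copy $Z_1'$, and mark the new quantities by primes. Let $n_m=|I_m\setminus\{1\}|$. For cells with $n_m\ge1$, put $\Delta_m=n_m(K_m-K_m')$. Lemma 8(c) gives
$$\Delta_m\le\frac{n_m}N\big(f_1^m-F^m(Y_1')\big)+\frac{n_m}{N_m'}\big(g_1^m-1\{m=\mathsf m'\}G^m(Y_1')\big)+\varepsilon N_m'(\kappa_1^m)'. \tag{8}$$
Take $\varepsilon=1$ and use the lower bounds after (7). Since $\hat\rho_{\mathsf m'}(b)\le b(Y_1)+2\hat\rho'_{\mathsf m'}(b)$ when $n_{\mathsf m'}\ge1$, the sum $\sum_m(\Delta_m)_+$ is tame. Exchanging $Z_1$ and $Z_1'$ shows that $\sum_m|\Delta_m|$ is tame. Therefore so are
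$$U=N(T-T')=h(K_{\mathsf m})-h(K'_{\mathsf m'})+\sum_mn_m\big(h(K_m)-h(K_m')\big)$$
and $V_1=\mathbb E[U\mid Z_1,\dots,Z_N]$. The Efron–Stein inequality now bounds $N\operatorname{Var}T$.

**Step 2: expansion.** By (P2), $n_{\mathsf m}$ and $n_{\mathsf m'}$ diverge in probability. So $K_m-K_m'=\Delta_m/n_m=o_P(1)$ for these two cells. For all other cells, keeping the transport plan unchanged gives
$$|K_m-K_m'|\le C\big(\max_ib(Y_i)+b(Y_1')\big)/N=o_P(1).$$
Since $h'$ is Lipschitz,
$$U=h(K_{\mathsf m})-h(K_{\mathsf m'})+\sum_mh'(K_m)\Delta_m+o_P(1). \tag{9}$$

**Step 3: comparison with a bootstrap draw.** Fix a grid with $L$ blocks. The expected $\ell^1$ distance between the empirical and true laws of the pair (cell, block) is at most
$$\sum_mw_m\min\big\{2,\sqrt{L/(Nw_m)}\big\},$$
which vanishes by (P2). Refine the grid slowly with $N$ and use a maximal coupling given the sample. This couples $Z_1'$ with an index $J$, uniform given the sample, so that $\mathbb P[m(J)=\mathsf m']\to1$ and $c(Y_J,Y_1')=o_P(1)$.

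By definition, $F^m(Y_1')\ge f_J^m-C_\varepsilon c(Y_J,Y_1')$. The same bound holds for $G^{\mathsf m'}$ and $g_J^{\mathsf m'}$ when $m(J)=\mathsf m'$. Insert these bounds into (8).

Replacing $n_m/N_m'$ by one costs $o_P(1)$, since only the cells $\mathsf m$ and $\mathsf m'$ contribute. Replacing $n_m/N$ by $\hat w_m$ affects one cell and costs at most $C\max_ib(Y_i)/N$. As $h'\ge0$, (9) yields
$$U\le\hat\psi_1-\hat\psi_J+C\varepsilon\Gamma'+o_P(1)$$
for each $\varepsilon$.

Thus the positive part of $U-\hat\psi_1+\hat\psi_J$ vanishes in probability. This variable is tame and has mean zero. It therefore vanishes in $L^1$, and then in $L^2$. Conditioning on the sample gives $V_1=\hat\psi_1-T+o_{L^2}(1)$, and $T-\mathbb ET\to0$ in $L^2$. ∎

### A.3 Stability of the Empirical Potentials

A *regular array* is a sequence of random configurations with the following properties:

- The set $I$ is deterministic, $1\in I$, $k\to\infty$ and $k/N\to0$.
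- The outputs are independent, with law $\rho$ on $I$ and law $\lambda\le2\nu$ outside $I$.
- Both laws may depend on $N$, and the laws $\rho$ form a controlled family.

A *small perturbation* $\tilde\omega$ is specified by deterministic sets $\tilde I$ and $R\supset I\triangle\tilde I$ with
$$1\notin R,\qquad |R\cap I|=o(k),\qquad |I\triangle\tilde I|=o(\sqrt k).$$
The outputs in $R$ are redrawn independently, from $\rho$ on $\tilde I$ and from $\lambda$ elsewhere. In particular, every output outside the cell may be redrawn.

**Lemma 10.** *For a small perturbation of a regular array, $K-\tilde K$ and $g_1-\tilde g_1$ vanish in probability. If $\tilde I=I$ and $R=I^c$, then also $f[B]-\tilde f[B]\to0$ in probability for every block $B$.*

*Proof.* **Step 1: the cost.** By Lemma 8(a),
$$\mathbb E\sum_{i,j}s_{ij}(c_{ij}^2+f_i^2+g_j^2)\le C.$$
Use Jensen's inequality and symmetry within $I$ and within $I^c$. It follows that $|f_i|/N+|g_i|/k+\kappa_i$ has $L^2$ norm $O(1/k)$ for $i\in I$, and $O(1/N)$ for $i\notin I$.

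Apply Lemma 8(c) in both directions with $\varepsilon=1$. Redrawing one index changes $K$ by $O(1/k)$ in $L^2$, even if its membership changes. The change is $O(1/N)$ if the index stays outside the cell. Alter the indices of $I\triangle\tilde I$ one at a time, and apply the Efron–Stein inequality to the rest of $R$. We obtain
$$\mathbb E|K-\tilde K|\le C\frac{|I\triangle\tilde I|}k+C\Big(\frac{|R\cap I|}{k^2}+\frac1N\Big)^{1/2}=o(k^{-1/2}). \tag{10}$$

**Step 2: the potential as a difference quotient.** Fix a block $B$ and $t\in(0,1)$. Put
$$u=t/\sqrt k,\qquad\phi=1_B-\rho(B),\qquad\mu=(1+\phi)\rho.$$
Select each $j\in I$ independently with probability $u$, and replace each selected output by a draw from $\mu$. The result $\omega^u$ is a regular array with cell law $(1+u\phi)\rho$. We claim that
$$\limsup_N\mathbb E|g[B]-D|\le Ct,\qquad\text{where } D=\frac{\mathbb E[K^u\mid\omega]-K}{u}, \tag{11}$$
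with $C$ independent of $t$.

Let $E$ be the selected set. Given $\omega^u$, index $j\in I$ belongs to $E$ with probability $ur_j$, where
$$r_j=\frac{1+\phi(Y_j^u)}{1+u\phi(Y_j^u)}\in[0,2].$$
Apply Lemma 8(c) to $(\omega,\omega^u)$ and condition on $\omega$. This gives
$$-D\le\frac1N\sum_{j\in I}f_j-\frac kN\mu(F)-\mu(G)+\frac\varepsilon u\,\mathbb E\Big[\sum_{j\in E}\kappa_j^u\,\Big|\,\omega\Big].$$
The first term is $O(\sqrt{k/N})$ in $L^1$. The second is at most $o_{L^1}(1)$ by (7). The last is nonnegative with mean at most $4\varepsilon\,\mathbb EK^u\le C\varepsilon$.

For the third term, use (7) with $a_j=(1+1_B(Y_j)-\hat\rho(B))/k$. Here $\sum a_jg_j=g[B]$, so (F) gives $\mu(G)\ge g[B]-o_{L^1}(1)$. Since $\varepsilon$ is arbitrary,
$$\mathbb E(g[B]-D)_+\to0. \tag{12}$$

Next apply Lemma 8(c) to $(\omega^u,\omega)$. Given $\omega^u$ and $E$, the original outputs indexed by $E$ have law $\rho$. The terms with denominator $N$ are bounded as before, so
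$$\mathbb ED\le\mathbb E\,\frac1k\sum_{j\in I}r_j\big(g_j^u-\rho(G^u)\big)+2\varepsilon\,\mathbb EK+o(1).$$
By (7) and (F), $-\rho(G^u)\le C_\varepsilon W_p^p(\rho,\hat\rho^u)=o_{L^1}(1)$. Also, $r_j=1+\phi(Y_j^u)+O(u)$ and $\sum g_j^u=0$. Hence $\mathbb ED\le\mathbb Eg^u[B]+o(1)$.

The $\chi^2$-divergence of the law of $\omega^u$ from that of $\omega$ equals
$$(1+u^2\rho(\phi^2))^k-1\le Ct^2.$$
By Cauchy–Schwarz, $|\mathbb Eg^u[B]-\mathbb Eg[B]|\le Ct$. Thus $\mathbb E(D-g[B])\le Ct+o(1)$. Together with (12), this proves (11).

**Step 3: the potential $g$.** Carry out Step 2 for $\tilde\omega$ with the same $u$. Use the same selections and replacements on $I\setminus R$, and independent ones elsewhere. Since $\tilde k/k\to1$, (11) also holds for $\tilde\omega$.

Now $\tilde\omega^u$ is a small perturbation of $\omega^u$. By (10),
$$\mathbb E|D-\tilde D|\le u^{-1}\big(\mathbb E|K-\tilde K|+\mathbb E|K^u-\tilde K^u|\big)\to0.$$
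Letting $t\to0$ in (11) gives $g[B]-\tilde g[B]\to0$ in $L^1$.

Fix a grid with $L$ blocks. In both configurations, the cell frequency of each block $B$ is $\rho(B)+o_P(1)$. The block of $Y_1$ has $\rho$-mass below $\eta$ with probability at most $L\eta$. So the two values of $\bar g_1$ differ by $o_P(1)$.

By Lemma 8(b) and symmetry, $\mathbb E|g_1-\bar g_1|\le C\varepsilon+4C_\varepsilon\rho(\tau)$ in both configurations. Refining the grid and then letting $\varepsilon\to0$ proves $g_1-\tilde g_1=o_P(1)$.

**Step 4: the potential $f$.** Suppose $\tilde I=I$ and $R=I^c$. Step 3, symmetry and the $L^2$ bounds give $k^{-1}\sum_j|g_j-\tilde g_j|\to0$ in $L^1$. By (F), an optimal matching $\pi$ of the two samples satisfies $N^{-1}\sum_ic(Y_i,\tilde Y_{\pi(i)})=o_P(1)$.

When $s_{ij}>0$, (3) and (6) give
$$\tilde f_{\pi(i)}-f_i\le\varepsilon c_{ij}+C_\varepsilon c(Y_i,\tilde Y_{\pi(i)})+|g_j-\tilde g_j|+|K-\tilde K|.$$
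The left side has mean zero under $s$. Hence $N^{-1}\sum_i|\tilde f_{\pi(i)}-f_i|=o_P(1)$.

If $1_B(Y_i)\ne1_B(\tilde Y_{\pi(i)})$, then either the two points are more than $\eta$ apart, or $Y_i$ is within $\eta$ of both $B$ and $B^c$. Since $\lambda\le2\nu$, $k/N\to0$ and $\nu(\partial B)=0$, the fraction of such indices vanishes in probability. Cauchy–Schwarz completes the proof. ∎

### A.4 Locality and Averaging

Write $x\sim x'$ if $x$ and $x'$ share a cell in at least one of the partitions under consideration. Under (P1), $\delta_N=\sup_x\mathbb P[X\sim x]\to0$.

To *censor* $Z_j$ at $x$ is to replace it by a fixed symbol unless $X_j\sim x$. Let $\mathcal H_i$ be generated by $Z_i$ and the other observations censored at $X_i$. Adding partitions enlarges $\mathcal H_i$. Put $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$.

**Lemma 11.** *Assume (P1). Let $Q_i$ be $\mathcal H_i$-measurable and uniformly integrable over $i$ and $N$. Then $\bar Q=N^{-1}\sum_iQ_i$ satisfies $\bar Q-\mathbb E\bar Q\to0$ in $L^1$.*

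*Proof.* By truncation and scaling, assume $|Q_i|\le1$. Let $\Pi_x$ be conditional expectation given one observation $Z=(X,Y)$ censored at $x$. For centered $v$ and $\delta_N\le1/2$,
$$\|\Pi_xv\|_2^2=\mathbb E[v^2;X\sim x]+\frac{\mathbb E[v;X\sim x]^2}{1-\mathbb P[X\sim x]}\le2\,\mathbb E[v^2;X\sim x].$$
Since $\sim$ is symmetric, $\int\|\Pi_xv\|_2^2\,d\mathbb P_X(x)\le2\delta_N\|v\|_2^2$.

This bound tensorizes, as for maximal correlation [Witsenhausen, 1975]. Applying $\Pi_x$ in every coordinate preserves the orthogonal components of the Hoeffding decomposition. On a nonconstant component, the resulting norm is at most that obtained by applying $\Pi_x$ in just one of its coordinates. So the same bound holds for centered functions of several observations.

The variable $\mathbb E_i\bar Q-\mathbb E\bar Q$ is centered, has norm at most one, and does not depend on $Z_i$. Conditioning on $Z_i$ therefore gives
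$$\big|\mathbb E[Q_i(\mathbb E_i\bar Q-\mathbb E\bar Q)]\big|\le\sqrt{2\delta_N}.$$
For $j\ne i$, resampling $Z_i$ changes $Q_j$ only if the old or new input is related to $X_j$. Hence $\mathbb E|\bar Q-\mathbb E_i\bar Q|\le4\delta_N+2/N$. Adding these bounds and averaging over $i$ gives
$$\operatorname{Var}\bar Q\le\sqrt{2\delta_N}+4\delta_N+2/N.\qquad∎$$

**Lemma 12.** *Assume (P1) and (P2). Let $\mathcal G=\mathcal H_1$, or let $\mathcal G=\mathcal F_n$ with $n\le N$ and $n/N\to1$. Then $\|V_1-\mathbb E[V_1\mid\mathcal G]\|_2\to0$.*

*Proof.* It suffices to treat one group. Draw a second sample, conditionally independent of the first given $\mathcal G$ and with the same conditional law. For a tame statistic $Q$, the convergence $\|Q-\mathbb E[Q\mid\mathcal G]\|_2\to0$ is equivalent to $Q-\tilde Q=o_P(1)$. By Lemma 9, we must verify this for $\hat\psi_1$.

Condition on $\mathsf m$ and on the index sets $I,\tilde I$ of that cell in the two samples. Within each sample the outputs are then independent, with law $\rho_{\mathsf m}$ in the cell. Their common law outside it is at most $\nu/(1-w_{\mathsf m})\le2\nu$ for large $N$. In probability, $k/(Nw_{\mathsf m})\to1$, so $k\to\infty$ and $k/N\to0$.

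If $\mathcal G=\mathcal H_1$, then $\tilde I=I$ and $R=I^c$. If $\mathcal G=\mathcal F_n$, then $R=\{n+1,\dots,N\}$ and $|R\cap I|=o_P(k)$. After permuting $R$ in the second sample,
$$|I\triangle\tilde I|=|k-\tilde k|=O_P\big(\sqrt{(N-n)w_{\mathsf m}}\big)=o_P(\sqrt k).$$

Next, $\mathbb E\rho_{\mathsf m}=\nu$. Apply Markov's inequality to $b^2$ and to the complements of compact sets $A_j$ with $\nu(A_j^c)\le\eta4^{-j}$. This gives one controlled family containing $\rho_{\mathsf m}$ with probability at least $1-2\eta$, for every $N$.

Thus, outside an event of probability $2\eta+o(1)$, the hypotheses of Lemma 10 hold with deterministic bounds. Apply that lemma to a worst conditioning value for each $N$, and let $\eta\to0$. Its conclusions then hold unconditionally. This settles the first two terms of (4).

For the third term, fix a block $B$ and write
$$q[B]=\frac1N\sum_jQ_j,\qquad Q_j=h'(K_{m(j)})\,f^{m(j)}[B]. \tag{13}$$
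By Lemma 8(a), $Q_1$ is tame. By Lemma 10, $Q_1=\mathbb E[Q_1\mid\mathcal H_1]+o_{L^2}(1)$. Lemma 11 gives $q[B]=\mathbb EQ_1+o_P(1)$.

So, for each grid, $\bar q_1$ differs by $o_P(1)$ from a deterministic function of $Y_1$, and both samples share $Y_1$. Finally, Lemma 8(b) and exchangeability give
$$\mathbb E|q_1-\bar q_1|+\mathbb E|g_1^{\mathsf m}-\bar g_1^{\mathsf m}|\le C\big(\varepsilon+C_\varepsilon\nu(\tau)\big). \tag{14}$$
Refining the grid and then letting $\varepsilon\to0$ yields $q_1-\tilde q_1=o_P(1)$. ∎

### A.5 Proofs for Section 3

*Proof of Theorem 2.* Let $\Sigma_N^+$ be the covariance matrix of the vector $V_1$. It is bounded by Lemma 9. Fix $\theta$, and let $T,V_i,\hat\psi_i$ now denote the corresponding linear combinations.

The variables $\zeta_i=\mathbb E[V_i\mid\mathcal F_i]$ are martingale differences with $N(T-\mathbb ET)=\sum_i\zeta_i$. By exchangeability,
$$\sigma_N^2:=\theta^T\Sigma_N\theta=\frac1N\sum_{i=1}^N\big\|\mathbb E[V_1\mid\mathcal F_i]\big\|_2^2\le\mathbb EV_1^2=\theta^T\Sigma_N^+\theta. \tag{15}$$

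**Item 1.** Put $L_i=\mathbb E[V_i\mid\mathcal H_i]$. By Lemma 12, $\zeta_i-\mathbb E[L_i\mid\mathcal F_i]\to0$ in $L^2$, uniformly in $i$. The variable $\mathbb E[L_i\mid\mathcal F_i]$ is still $\mathcal H_i$-measurable, because it is obtained by integrating out the censored observations with index above $i$.

Conditional expectation preserves tameness. Lemma 11 therefore gives
$$\frac1N\sum_i\zeta_i^2-\sigma_N^2\to0\quad\text{in }L^1.$$
Tameness also gives $\mathbb E\max_i\zeta_i^2/N\to0$.

The central limit theorem of McLeish [1974] applies to a martingale difference array whose largest term vanishes in $L^2$ and whose sum of squares tends in probability to a constant $\sigma^2$. It states that the row sums converge to $\mathcal N(0,\sigma^2)$.

Along any subsequence with $\Sigma_N\to\Sigma$, this theorem and the Cramér–Wold device give the limit $\mathcal N(0,\Sigma)$. Second moments also converge, so convergence holds in $W_2$. Every subsequence has such a further subsequence, which proves item 1.

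**Item 2.** By Lemmas 9 and 12, $\theta^T\hat\Sigma_N\theta=N^{-1}\sum_iL_i^2+o_{L^1}(1)$. By Lemma 11, this equals $\mathbb EV_1^2+o_{L^1}(1)$. The matrix inequality is (15).

**Item 3.** One direction follows from (15). For the other, suppose $\sigma_N\to0$ and take $n=N-\lfloor\sigma_NN\rfloor$. The summands in (15) are nondecreasing in $i$, so $\|\mathbb E[V_1\mid\mathcal F_n]\|_2^2\le\sigma_N$. Since $n/N\to1$, Lemma 12 gives $\mathbb EV_1^2\to0$. ∎

*Proof of Theorem 3.* First consider deterministic configurations with $\hat\nu\to\nu$ and $\hat\rho\to\nu_x$ in $W_p$, for an $x$ at which uniqueness holds. Then $K\to K(x)$.

By Lemma 8(a), the empirical laws of $(Y_i,f_i)_{i\le N}$ and $(Y_j,g_j)_{j\in I}$ are tight, with uniformly integrable second coordinates. Inequality (3) passes to the supports of any pair of subsequential limits. In these limits, the conditional means of the second coordinate given the first form a pair as in (U). They must equal $f(x,\cdot)$ and $g(x,\cdot)$. Consequently,
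$$f[B]\to\int_Bf(x,\cdot)\,d\nu,\qquad g[B]\to\int_Bg(x,\cdot)\,d\nu_x \tag{16}$$
whenever $\nu(\partial B)=\nu_x(\partial B)=0$. For almost every $x$, this includes all blocks.

Return to the sample. By (P2), $\hat\rho_{\mathsf m}(B)-\rho_{\mathsf m}(B)=o_P(1)$. By (P3), $\rho_{\mathsf m}(B)-\nu_{X_1}(B)\to0$ in $L^1$, as one sees by approximating $x\mapsto\nu_x(B)$ with bounded Lipschitz functions. Fact (F) shows that $W_p(\hat\rho_{\mathsf m},\nu_{X_1})$ and $W_p(\hat\nu,\nu)$ vanish in probability.

Passing to almost surely convergent subsequences shows that (16) holds in probability for cell $\mathsf m$, with $x=X_1$. In particular, its limits are measurable in $x$. Limits of block averages then provide jointly measurable versions of $f$ and $g$, integrable by Lemma 8(a) and Fatou's lemma.

Tameness, (13) and the law of large numbers give
$$q[B]\to\int_B\mathbb E[h'(K(X))f(X,y)]\,d\nu(y)\quad\text{in probability}.$$
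Thus, for each grid, $\bar g_1^{\mathsf m}$ and $\bar q_1$ converge to the block averages of the corresponding functions in (5). Refine the grid, using martingale convergence and (14). We obtain $\hat\psi_1\to\psi(Z_1)$ in probability, and hence in $L^2$.

Since $\mathbb E\psi(Z_1)=\xi$, it follows that $\mathbb ET\to\xi$. Lemma 9 gives $V_i=\psi(Z_i)-\xi+o_{L^2}(1)$, uniformly in $i$. The Efron–Stein inequality applied to $T-N^{-1}\sum_i\psi(Z_i)$ proves the expansion and the convergence of $\Sigma_N$. The convergence of $\hat\Sigma_N$ follows from that of $\hat\psi_1$ and the law of large numbers. ∎

*Proof of Corollary 4.* Let $h_0$ equal $t^{1/p}$ for $t\ge t_0=(\delta/2)^p$, continued by its tangent line below $t_0$. Then $h_0$ is admissible and $h-h_0$ is bounded.

Apply Chernoff's bound to $N_m$, and Hoeffding's inequality to the separating function of cell $m$. Since $W_p\ge W_1$, there is $a>0$ with
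$$\mathbb P[\min_mK_m<t_0]\le C\sum_me^{-aNw_m}.$$
The right side decays faster than any power of $N$. Outside this event, (2) and (4) are the same for $h$ and $h_0$. The two estimators therefore differ by $o_{L^2}(N^{-1/2})$.

All conclusions transfer, after adding a vanishing multiple of the identity to $\Sigma_N^+$. Under (P3), we also have $K(X)\ge t_0$ almost surely, so $\xi$ and $\psi$ are unchanged. ∎

### A.6 Proofs for Section 4

*Proof of Proposition 5.* Here $K_m=|\bar Y_m-\bar Y|$, where $\bar Y_m$ and $\bar Y$ are the cell and overall means. Let $\mathsf G$ be a standard normal variable.

**Item 1.** Put $e_i=2Y_i-1$, $S_m=\sum_{i\in I_m}e_i$ and $S=\sum_ie_i$. Then
$$2NT=\sum_m|S_m-\hat w_mS|.$$
One observation changes this sum by a bounded amount, so $\Sigma_N$ is bounded.

Suppose $M$ is constant along a subsequence. Then $\sqrt NT$ converges, together with its mean, to a nonconstant nonnegative variable. The centered limit is not Gaussian.

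Suppose instead that $N/M\to\ell<\infty$ along a subsequence. Then $\max_mN_m=O_P(\log N)$, so $\max_m\hat w_m|S|<1$ with probability tending to one. On this event, since each $S_m$ is an integer,
$$2NT=\sum_m|S_m|-S\sum_m\hat w_m\operatorname{sign}S_m+|S|\sum_m\hat w_m1\{S_m=0\}.$$
By Lemma 11, the second sum tends to zero. Along a further subsequence, the third tends to a constant $\gamma\ge\ell e^{-\ell}/2$, the bound coming from cells of size two. The same lemma gives
$$\frac1N\sum_mS_m^2=\frac1N\sum_ie_iS_{m(i)}\to1.$$

Given all the $|S_m|$, the signs of the nonzero $S_m$ are independent and fair. So $S/\sqrt N$ is conditionally asymptotically standard normal. Every limit of $2\sqrt N(T-\mathbb ET)$ is therefore the sum of $\gamma|\mathsf G|$ and an independent variable. It is not Gaussian, because independent summands of a Gaussian variable are Gaussian [Cramér, 1936].

Finally, let $M\to\infty$ and $N/M\to\infty$, so that Theorem 2 applies. Put $\eta=\operatorname{sign}(\bar Y_{\mathsf m}-\bar Y)$. With probability tending to one, $\eta\ne0$ and
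$$g_1^{\mathsf m}=\eta(Y_1-\bar Y_{\mathsf m}),\qquad f_i^{\mathsf m}=-\eta(Y_i-\bar Y).$$
Since $\mathbb E\eta=0$, the concentration of (13) gives $q_1=o_P(1)$. Hence $V_1=\eta(Y_1-\frac12)+o_{L^2}(1)$, and $\Sigma_N^+\to1/4$.

Take two samples sharing their first $\lfloor vN\rfloor$ observations, with $0<v<1$. Their standardized values of $\bar Y_{\mathsf m}-\bar Y$ are asymptotically bivariate normal with correlation $v$. Thus
$$\|\mathbb E[V_1\mid\mathcal F_{\lfloor vN\rfloor}]\|_2^2\to\frac{\arcsin v}{2\pi}.$$
Integrating over $v$ in (15) gives $(1-2/\pi)/4$.

**Item 2.** Fix $M=3^j$, $j\ge1$. In the middle cell, $\rho_m=\nu$, and $\sqrt N(\bar Y_m-\bar Y)$ has a nondegenerate centered normal limit. Every other cell has $\rho_m\ne\nu$ and contributes variance $O(1/N)$, by the inequality $|v^{1/p}-v_0^{1/p}|\le v_0^{1/p-1}|v-v_0|$.

Hence $N^{1/(2p)}(T-\mathbb ET)$ converges, with second moments, to a positive multiple of $|\mathsf G|^{1/p}-\mathbb E|\mathsf G|^{1/p}$. The standardized limit does not depend on $j$. It therefore persists if $j=j(N)$ diverges slowly enough. ∎

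*Proof of Proposition 6.* Normalize $\varphi_x(0)=0$ and let $\varphi_x^*$ be the convex conjugate. Put $u_x=|\cdot|^2-2\varphi_x$ and $v_x=|\cdot|^2-2\varphi_x^*$. The curvature bounds give $|u_x|+|v_x|\le C(b+\nu_x(b))$ and
$$0\le|y-z|^2-u_x(y)-v_x(z)\le\Lambda|z-\nabla\varphi_x(y)|^2.$$
Since $\nabla\varphi_x$ is $\Lambda$-Lipschitz, any $\alpha,\beta$ with finite second moments satisfy
$$0\le W_2^2(\alpha,\beta)-\alpha(u_x)-\beta(v_x)\le2\Lambda^3W_2^2(\alpha,\nu)+2\Lambda W_2^2(\beta,\nu_x). \tag{17}$$

Given the sample, draw $X^*$ from the law of $X$ conditioned on cell $\mathsf m$. Apply (17) with $x=X^*$ to the pairs $(\hat\nu,\hat\rho_{\mathsf m})$ and $(\nu,\nu_{X_1})$. Their expected costs are $\mathbb ET$ and $\xi$.

Given $(\mathsf m,X^*)$, both $\hat\rho_{\mathsf m}$ and $\nu_{X_1}$ have mean $\rho_{\mathsf m}$, while $\hat\nu$ has mean $\nu+(\rho_{\mathsf m}-\nu)/N$. So the expected linear terms differ by $O(1/N)$. The triangle inequality bounds the remainders as claimed, because $(\mathsf m,X^*)$ has the law of $(\mathsf m,X_1)$. ∎

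*Proof of Corollary 7.* Write $Y=aX+\mathcal E$, where $a\ne0$ and $\mathcal E$ is nondegenerate Gaussian and independent of $X$. The optimal map from $\nu$ to $\nu_x$ is affine, with a positive definite matrix $A$ that does not depend on $x$. So Proposition 6 applies, as does Theorem 3.

Let $\bar X$ be the conditional mean of $X$ given its cell. Then $\mathbb E(X-\bar X)^2=O(N^{-2/3}\log^2N)$. Replacing $X$ by $\bar X$ moves each of $\hat\rho_{\mathsf m}$, $\rho_{\mathsf m}$ and $\nu_{X_1}$ by at most this order in expected $W_2^2$. Afterwards, the last two equal the same translate of the law of $\mathcal E$, and the first is an empirical measure of that law.

For a Gaussian law in the plane, the expected $W_2^2$ error of a $k$-point empirical measure is at most $C\log^2(k+1)/k$ [Ledoux, 2019]. The bound on the line follows by projection. Since $\mathbb E[1/N_{\mathsf m}]\le M/N$, the bias is $O(N^{-2/3}\log^2N)=o(N^{-1/2})$.

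Finally, $\psi(x,y)$ equals $2x\,a^TA^{-1}y$ plus a function of $x$ and a function of $y$. The law of $(X,Y)$ has a positive density, so $\operatorname{Var}\psi(Z_1)>0$. Theorem 3 and Slutsky's lemma complete the proof. ∎

## References

J. Ansari and J. Wiesel. Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354, 2026.

E. Borgonovo, A. Figalli, E. Plischke, and G. Savaré. Probabilistic sensitivity with optimal transport. Manuscript, n.d.

E. Borgonovo, A. Figalli, E. Plischke, and G. Savaré. Global sensitivity analysis via optimal transport. *Management Science*, 71(5), 2025a.

E. Borgonovo, A. Figalli, P. Ghosal, E. Plischke, and G. Savaré. Convexity and measures of statistical association. *Journal of the Royal Statistical Society, Series B*, 2025b.

M. Catalano and H. Lavenant. Measures of dependence based on Wasserstein distances. arXiv:2510.06034, 2025.

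S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47, 2019.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41, 1936.

E. del Barrio and J.-M. Loubes. Central limit theorems for empirical transportation cost in general dimension. *Annals of Probability*, 47, 2019.

E. del Barrio, A. González-Sanz, and J.-M. Loubes. Central limit theorems for general transportation costs. arXiv:2102.06379, 2021.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *Journal of Physics A*, 31, 1998.

S. Hundrieser, M. Klatt, T. Staudt, and A. Munk. A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790, 2022.

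H. Kono. Central limit theorems for optimal transport functionals. arXiv:2610.27857, 2026.

M. Ledoux. On optimal matching of Gaussian samples. *Journal of Mathematical Sciences*, 238, 2019.

S. Lin, Z. Gao, J. Blanchet, and P. Glynn. Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681, 2026.

Z. Lin and F. Han. Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031, 2022.

T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Annals of Statistics*, 52, 2024.

D. L. McLeish. Dependent central limit theorems and invariance principles. *Annals of Probability*, 2, 1974.

M. Sommerfeld and A. Munk. Inference for empirical Wasserstein distances on finite spaces. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

J. Wiesel. Measuring association with Wasserstein distances. *Bernoulli*, 28, 2022.

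H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.
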